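\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\bU}{\mathbf U}
\newcommand{\bn}{\mathbf n}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\curl}{curl}

\title[Mean vorticity past a generic obstacle]{Mean Vorticity Determines the Statistics of $H^1$-Bounded Navier--Stokes Flows Past a Generic Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the Navier--Stokes equations without body force around a rigid obstacle, in two and three dimensions. For a residual set of smooth obstacles we prove the following, at every viscosity. On any family of flows that is uniformly analytic in time and bounded in $H^1$, every continuous function of the state is a uniform limit of affine combinations of simultaneous vorticity values, taken in an arbitrarily small window. There are two consequences for $H^1$-bounded flows in a channel. Under a steady inflow, the mean vorticity in the window determines the entire probability distribution of the flow. Under an inflow modulated by a linearly interpolated input sequence, one fixed obstacle is a universal reservoir computer with affine readouts, with or without the echo state property. The proof uses the arithmetic of the exponents of corner flows and a deformation that carries their effect over to smooth walls. The results are qualitative and give no bound on the number of probes or on the weights.
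\end{abstract}

\maketitle

\section*{Introduction}

Averaging the Navier--Stokes equations gives an equation for the mean velocity that contains the second moments. The equation for these contains the third moments, and the chain never closes \cite{FMRT}. One therefore expects the mean flow to hold only a small part of the statistical information about a fluid.

A seemingly unrelated question comes from physical reservoir computing. Goto, Nakajima and Notsu \cite{GNN} fed a signal into the inflow of a channel containing a cylinder. They found numerically that affine combinations of probe values in the wake reproduce nonlinear functions of the past of the signal. With this application in mind, Simon and Notsu \cite{SN} optimized the shape of the obstacle for two measures of vortex strength. They left open whether their shapes compute well. Behind this lies a more basic problem: which computations can a shape make possible at all?

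The two subjects are dual. Affine readouts approximate every function of the state exactly when no two probability distributions have the same mean readings. We prove that this is what happens for a generic shape.

More precisely, let $d\in\{2,3\}$. We find a residual set of smooth obstacles in $\R^d$ with the following property (Theorem \ref{th:main}). Let $\K$ be a family of flows around the obstacle that extend holomorphically to a common disc of complex times, with a common $H^1$ bound. Let $\cO$ be any nonempty open part of the fluid region. Then for every continuous $F:\K\to\R$ and $\varepsilon>0$ there are points $x_1,\dots,x_m\in\cO$ and weights $w_0,\dots,w_m$ such that
\begin{equation}\label{readout}
\sup_{u\in\K}\Big|F(u)-w_0-\sum_{i=1}^m w_i\cdot\curl u(x_i,0)\Big|<\varepsilon .
\end{equation}
The residual set does not depend on the viscosity, the container or the outer boundary conditions. In the channel of \cite{SN}, with a steady or piecewise affine inflow amplitude, analyticity in time follows from an $H^1$ bound. For $H^1$-bounded flows we deduce that the mean vorticity in $\cO$ determines all statistics (Theorem \ref{th:stat}), and that every fading memory filter of an input sequence can be read off affinely (Theorem \ref{th:rc}).

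It is classical that point values determine an individual flow. Foias and Temam \cite{FT} introduced determining nodes, and Friz and Robinson \cite{FR} parametrized a two-dimensional attractor by finitely many nodal values. Such a reconstruction is nonlinear, so it does not commute with averaging. In reservoir computing, the usual universality theorems allow a nonlinear readout \cite{BC,MNM} or let the reservoir depend on the task \cite{GO}. Universality of a single reservoir is known for a purpose-built Volterra system \cite{GGO} and, with adjustable measurement settings, for a quantum optical one \cite{Eh}. Turing complete fluid flows have been built by designing the ambient metric \cite{CMPP}. We know of no published theorem in which a mean flow determines the statistics, or in which the flow past an obstacle is a universal reservoir.

The main difficulty is that the flows are given, and only a small, time-independent change of the wall is at our disposal. We start from a corner, where the flow is a superposition of the modes of Dean--Montagnon and Moffatt \cite{DM,Mo}. For most angles, each power of the amplitude of such a mode appears in the velocity with its own power of the distance to the corner, and so can be read linearly. Resonant perturbations of the wall convert these powers into arbitrary monomials. We then transfer the conclusion to arbitrarily flat perturbations of a smooth wall. The use of joint responses to several small perturbations is borrowed from nonlinear inverse problems \cite{KLU}, and the transfer is in the spirit of analytic renormalization \cite{Sp}.

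{\bf Convention:} Formulas are written for $d=3$. For $d=2$ one omits the coordinate $\zeta=x_3$, the component $u_3$ and the axial modes, and sets $D_3=0$ and $\iota_l=0$ below.

Section \ref{s:pre} fixes the class of flows and collects regularity facts. Section \ref{s:formal} constructs formal flows near a corner, and Section \ref{s:sens} studies their sensitivity to the shape. The main theorem is proved in Section \ref{s:exist} and applied to the channel in Section \ref{s:chan}. The last section lists some open questions.

\section{Preliminaries}\label{s:pre}

\subsection{Obstacles and governing equations}

A $C^1$ embedding $X:S^{d-1}\to\R^d$ has an image $\Gamma$ that bounds a compact obstacle $B_X$. The smooth embeddings form an open subset $\mathcal X$ of $C^\infty(S^{d-1};\R^d)$, hence a Baire space. The collars
\[
G_n(X)=\{x:\ 0<\operatorname{dist}(x,B_X)<1/n\}
\]
are connected. A \emph{fluid region} is a bounded connected open set $\Omega\subset\R^d\setminus B_X$ that contains a collar. We consider
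\begin{equation}\label{NS}
\left\{
\begin{aligned}
\partial_tu-\nu\Delta u+(u\cdot\nabla)u+\nabla p&=0&&\text{in }\Omega,\\
\dive u&=0&&\text{in }\Omega,\\
u&=0&&\text{on }\Gamma,
\end{aligned}\right.
\end{equation}
with no condition on the rest of $\partial\Omega$.

\begin{definition}
For $\nu,\tau,R>0$, let $\K(\Omega,\nu,\tau,R)$ be the set of holomorphic maps $u:\{|t|<\tau\}\to H^1(\Omega;\C^d)$ that are bounded by $R$, are real for real $t$, and solve \eqref{NS} for some $p$. It carries the topology of locally uniform convergence in $\Omega\times\{|t|<\tau\}$. We write $\K_n(X)=\K(G_n(X),1,1/n,n)$.
\end{definition}

The substitution $u\mapsto\nu^{-1}u(x,t/\nu)$ reduces \eqref{NS} to $\nu=1$. We assume $\nu=1$ until Section \ref{s:exist}.

\subsection{Regularity of the flows}

Let $B^+_\rho=\{|x|\le\rho,\ x_2\ge0\}$.

\begin{lemma}\label{le:reg}
Let $\K=\K(\Omega,1,\tau,R)$.
\begin{itemize}
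\item[(i)] $\K$ is compact, and its elements are uniformly real analytic on compact subsets of $\Omega\times\{|t|<\tau\}$.
\item[(ii)] An element $u$ is determined by the restriction of $u(\cdot,0)$ to any nonempty open set.
\item[(iii)] Let $N\ge6$, and let $\Phi$ be a $C^N$ diffeomorphism of $B_\rho^+$ into $\Omega\cup\Gamma$ that maps the flat face into $\Gamma$. Normalize $p(\Phi(0),t)=0$. For $|t|\le\tau/2$, the pairs $(u,p)\circ\Phi$ are bounded in $C^{N-3}(B^+_{\rho/2})$ in terms of $N,\rho,\tau,R$ and the $C^N$ norms of $\Phi^{\pm1}$.
\item[(iv)] If $\Gamma$ is analytic, every $u\in\K$ is analytic up to $\Gamma$.
\item[(v)] If $X_k\to X$ in $C^1$ and $u_k\in\K_n(X_k)$, then a subsequence converges locally uniformly to an element of $\K_n(X)$.
\end{itemize}
\end{lemma}

\begin{proof}
At each $t$, $u$ solves the steady Stokes system with force $-\partial_tu-(u\cdot\nabla)u\in L^{3/2}_{\rm loc}$. By Cauchy's estimate, any bound on $u$ gives the same kind of bound on $\partial_tu$ in a smaller disc. Iterating the local Stokes estimates \cite[\S\S IV.4--IV.5]{Ga} gives (iii) and interior bounds on all derivatives. Compactness follows. So does (v), where the boundary condition passes to the limit because the extensions by zero are bounded in $H^1$.

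Write $t=t_1+it_2$, and let $\tilde\Delta$ be the Laplacian in $(x,t_1,t_2)$. It agrees with $\Delta$ on functions holomorphic in $t$. Hence $Y=(u,\curl u)$ solves a system $\tilde\Delta Y=\dive_{x,t_1,t_2}H(Y)$, with $H$ a quadratic polynomial. Fix a small interior ball, let $\varrho$ be the distance to its boundary, and put
\[
m_k=\frac1{k!}\max_{|a|=k}\sup\varrho^k|\partial^aY|.
\]
Apply the gradient estimate for Poisson's equation to $\partial^aY$ on balls of radius $c\varrho/(k+2)$. If $c$ is small in terms of $m_0$, the terms of order $k+1$ on the right are absorbed, and
\[
m_{k+1}\le C\Big(m_k+\sum_{j=1}^km_jm_{k+1-j}\Big).
\]
Thus $\sum_{k\ge1}m_ks^k$ is majorized by the analytic solution of $g=C(s(m_0+g)+g^2)$, $g(0)=0$. This proves (i).

For (ii) we use the following fact.
\begin{equation}\label{harm}
\text{If }w\in H^1(\Omega)^d,\quad \dive w=0,\quad \curl w=0,\quad w|_\Gamma=0,\quad\text{then }w=0.
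\end{equation}
Indeed, the extension of $w$ by zero is harmonic in $\Omega\cup B_X$. Now if $u,\tilde u\in\K$ agree on an open set at $t=0$, they agree on $\Omega$ at $t=0$ by (i). If their time derivatives at $0$ agree up to order $m$, then \eqref{NS} shows that \eqref{harm} applies to $\partial_t^{m+1}(u-\tilde u)(\cdot,0)$. Hence $u=\tilde u$.

For (iv), put $\mathcal Gp=(\nabla p,(\partial_{t_1}+i\partial_{t_2})p)$ and $v=(u,0)\in\C^{d+1}$. Then
\[
-\tilde\Delta v+\mathcal Gp=(-\partial_{t_1}u-(u\cdot\nabla)u,\,0),\qquad \mathcal G^*v=0,\qquad v|_\Gamma=0 .
\]
This system is elliptic in the sense of Douglis and Nirenberg, since the determinant of its symbol is $\pm|\cdot|^{2d+2}$. It also satisfies the complementing condition. Indeed, for a decaying solution of the model problem on a half-line, integration by parts gives $v=0$, and then $\mathcal Gp=0$ gives $p=0$. Smooth solutions of analytic elliptic systems with analytic complementing boundary conditions are analytic up to an analytic boundary \cite[\S\S6.7--6.8]{Mor}.
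\end{proof}

By (i) and (ii), we may identify $\K$ with the set of its states $u(\cdot,0)$, with the topology of $L^2_{\rm loc}(\Omega)$.

\section{Formal Flows near a Corner}\label{s:formal}

\subsection{Corner modes}

Let $(r,\vartheta)$ be polar coordinates for $x'=(x_1,x_2)$. Primed operators act in $x'$ only, and $\nabla^\perp=(-\partial_2,\partial_1,0)$. For $U=(u,p)$ put
\[
\cL U=(-\Delta'u+\nabla'p,\ \dive'u).
\]
This is the planar Stokes operator on $(u_1,u_2,p)$ together with the Laplacian on $u_3$. We say that $U$ has \emph{degree} $\beta$ if $u$ and $p$ are homogeneous in $x'$ of orders $\beta-1$ and $\beta-2$. Right-hand sides with the homogeneity of $\cL U$ are also said to have degree $\beta$.

In the wedge $0<\vartheta<\alpha$, the Dirichlet problem for $\cL$ in degree $\beta$ is a two-point boundary value problem. Its characteristic determinant is
\[
\chi(\beta,\alpha)=\frac{\sin^2\lambda\alpha-\lambda^2\sin^2\alpha}{\lambda^2}\cdot\frac{\sin\lambda\alpha}{\lambda},\qquad\lambda=\beta-1,
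\]
where the second factor comes from $u_3$; see \cite[\S\S2.1, 5.1]{KMR2}. We call $\beta$ \emph{critical} if $\chi=0$. For other $\beta$ the problem is uniquely solvable, and $\chi$ times the solution operator is holomorphic in $(\beta,\alpha)$.

For $\alpha=\pi$ the critical degrees are integers. We need two facts about them.
\begin{itemize}
\item[(F1)] Let $n\ge1$. For each polynomial right-hand side of degree $n+1$ there is exactly one polynomial solution of that degree with $u=0$ on $\{x_2=0\}$ and with prescribed \emph{Cauchy data}
\[
c_{(n,+)}=\partial_1^{n-1}p(0),\qquad c_{(n,-)}=\partial_1^{n-1}\partial_2u_1(0),\qquad c_{(n,0)}=\partial_1^{n-1}\partial_2u_3(0).
\]
This follows by solving successively for the powers of $x_2$.
\item[(F2)] Suppose $\cL U=0$ and $u=0$ on $\{x_2=0\}$, where $U$ is a polynomial in $\log r$ with coefficients of degree $n+1\ge2$. Then $U$ is a polynomial in $x'$. Indeed, it is a weak solution in $H^1\times L^2$ near the origin, hence smooth there.
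\end{itemize}

Now let $\alpha=\pi+\eta$ with $\eta$ small, and put $\kappa=\sin\eta/\alpha$. Let $z_n(\kappa)$ be the solution near $n\pi$ of $z=n\pi+\arcsin(\kappa z)$. The critical degrees near $n+1\ge2$ are
\[
\mu_{(n,\pm)}=1+z_n(\pm\kappa)/\alpha,\qquad \mu_{(n,0)}=1+n\pi/\alpha .
\]
We call the indices $j=(n,\pm),(n,0)$ \emph{modes} of \emph{weight} $n+1$. Each has a null solution $U_j=(u_j,p_j)$ of degree $\mu_j$, holomorphic in $\eta$.
\begin{itemize}
\item Since $z_1(\kappa)=\alpha$, we have $\mu_{(1,+)}=2$. This mode is the constant pressure $(0,1)$.
\item The \emph{axial} modes $(n,0)$ have $u_j=r^{n\pi/\alpha}\sin(n\pi\vartheta/\alpha)e_3$ and $p_j=0$.
\item The remaining modes are called \emph{planar}. They have $u_j=\nabla^\perp\psi_j$ with $\psi_j=r^{\mu_j}\phi_j(\vartheta)$. Here $\phi_j=y(\alpha)y'-y'(\alpha)y$, where $y(\vartheta)=\int_0^\vartheta\sin((\mu_j-1)s)\sin s\,ds$.
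\end{itemize}
For a planar mode and small real $\eta\ne0$, the number $\mu_j$ is a real simple zero of $\chi$, and $y'(\alpha)\neq0$. Moreover
\begin{equation}\label{shear}
\phi_j''(\alpha)\ne0 .
\end{equation}
Otherwise $\phi_j$ would be a nonzero multiple of $y(\alpha-\vartheta)$, and $\phi_j'(0)=0$ would force $y'(\alpha)=0$.

Fix an integer $W\ge2$, and let $J$ be the set of modes of weight at most $W+2$.

\begin{lemma}\label{le:nonres}
The following hold for all but countably many small real $\eta$. The numbers $1$, $\pi/\alpha$ and $\mu_j$ $(j\in J$ planar$)$ are rationally independent. An integer combination of them is critical only if it is $0$, $2$, $1+n\pi/\alpha$ with $n\in\mathbb Z$, or $\mu_j$ or $2-\mu_j$ with $j\in J$ planar.
\end{lemma}

\begin{proof}
Lagrange's formula gives $z_n(\kappa)=n\pi+\sum_{s\ge1}P_s(n\pi)\kappa^s$, where
\[
\sum_{s\ge1}P_s(x)\kappa^s=\sum_{k\ge1}\frac1{k!}\,\partial_x^{k-1}(\arcsin\kappa x)^k .
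\]
The odd Taylor coefficients of $\arcsin$ are positive. So $P_s$ is an odd polynomial, of degree $s$ for odd $s$ and of degree $s-1$ for even $s$. Each of the families $\{P_s\}_{s\text{ odd}}$ and $\{P_s\}_{s\text{ even}}$ therefore spans the odd polynomials.

Suppose a finite sum $\sum_n(a_nz_n(\kappa)+b_nz_n(-\kappa))$ is constant. Then $\sum_n(a_n\pm b_n)P(n\pi)=0$ for both signs and all odd $P$, so $a_n=b_n=0$. Dividing by $\alpha=z_1(\kappa)$, we see that $1$, $\pi/\alpha$ and all the planar $\mu_j$, of any weight, are linearly independent germs at $\eta=0$.

Let $\beta(\eta)$ be an integer combination as in the statement. If $\chi(\beta(\eta),\pi+\eta)\equiv0$, then near $\eta=0$ the function $\beta$ is one of the branches $\mu_j$ or $2-\mu_j$. By linear independence it is on the stated list. It remains to discard the zeros of countably many nonzero analytic functions, all defined on one interval.
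\end{proof}

Such angles $\alpha$ will be called \emph{nonresonant}.

\subsection{Formal solutions and their responses}

Let $\alpha$ be nonresonant or equal to $\pi$. Let $\cP$ be the complex polynomial ring in the variables $D_t^mD_3^kc_j$, with the evident commuting derivations $D_t$ and $D_3$. Here $j\in J$ in the first case, and $j$ is any mode in the second. Put
\[
\deg D_t^mD_3^kc_j=\mu_j+2m+k ,
\]
and extend this additively to monomials. The \emph{weight} of a monomial is its degree at $\eta=0$.

Write $q=c_{(1,+)}$. The variables $D_t^mq$ reflect only the normalization of the pressure. All other variables are called \emph{visible}. Let $\cP_W$ be the span of the nonconstant monomials of weight at most $W$ in the visible variables.

A \emph{perturbation} is a finite list of pairs $(\gamma_l,\iota_l)\in\C\times\{0,1\}$. With formal parameters $\xi_l$, it defines the variable opening angle
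\begin{equation}\label{opening}
A(r,\zeta)=\alpha+\sum_l\xi_l\,r^{\gamma_l}\zeta^{\iota_l}.
\end{equation}
We write \eqref{NS} in the region $0<\vartheta<A$, with no slip on both sides, in the coordinates $r$, $\zeta$ and $\theta=\pi\vartheta/A\in[0,\pi]$. The velocity keeps its Cartesian components. We expand in $\xi$, and replace $\partial_t,\partial_\zeta$ by $D_t,D_3$, where $D_t\zeta=0$ and $D_3\zeta=1$.

Set $\deg\zeta=-1$ and $\deg\xi_l=\gamma_l+\iota_l$. We look for a formal solution
\[
\bU=\sum M\zeta^k\xi^{\bn}\,U_{M,k,\bn}(r,\theta),\qquad U_{M,k,\bn}\text{ of degree }\deg(M\zeta^k\xi^\bn),
\]
where $M$ runs over the nonconstant monomials of $\cP$ and $0\le k\le\bn\cdot\iota$. Order the terms by increasing weight of $M$, then by increasing $|\bn|$, then by decreasing $k$. The system expresses $\cL U_{M,k,\bn}$ through finitely many earlier terms. We solve it as follows.
\begin{itemize}
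\item If $\alpha$ is nonresonant, the coefficient of $c_j$ is $U_j$. By Lemma \ref{le:nonres}, every other term with $\bn=0$ has noncritical degree and is uniquely determined.
\item If $\alpha=\pi$, the part with $\bn=0$ is the solution with polynomial terms and Cauchy data $c_j$, given by (F1).
\item In both cases the terms with $\bn\ne0$ are uniquely determined as meromorphic functions of $\gamma$.
\end{itemize}
Only the gradient of the pressure enters the system, so the velocity involves only visible variables.

\begin{definition}
A \emph{response} is a polynomial
\[
\sum_{\deg M=\beta}\big(e\cdot u_{M,0,\bn}(r,\theta)\big)\,M\in\cP
\]
with fixed $\beta$, $\bn$, $r$, $\theta$ and $e\in\R^d$. The span of the responses of all perturbations is denoted by $\cR_\alpha$.
\end{definition}

Each degree contains finitely many monomials. Hence residues of responses belong to $\cR_\alpha$. By analytic continuation, the span is unchanged if, for each length of the list, $\gamma$ is restricted to a dense subset of a nonempty open set of real vectors. Also, a response of a list is a response of every longer list.

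\section{Shape Sensitivity Analysis}\label{s:sens}

We show that the responses span $\cP_W$, first for a wedge and then for a flat wall. Afterwards we relate the responses to true flows.

\subsection{Resonant perturbations of a wedge}

In this subsection $\alpha$ is nonresonant. For $\ell\in\C[D_t,D_3]$ we write $\ell'=\partial\ell/\partial D_3$.

\begin{lemma}\label{le:der}
Let $i\in J$ be planar. Let $\sigma$ be an integer combination of $1$, $\pi/\alpha$ and the planar $\mu_j$ with $j\in J\setminus\{i\}$. For the opening $\alpha+\xi r^\gamma f(\zeta)$, where $f\in\{1,\zeta\}$, consider the part of degree $\sigma+\gamma$ of the coefficient of $\xi$ in $\bU$. It has at most a simple pole at $\gamma=\mu_i-\sigma$, with residue
\[
(fT_0+f'T_1)\,U_i .
\]
Here $T_0,T_1\in\cP$ have degrees $\sigma$ and $\sigma-1$ and do not depend on $f$. Furthermore, $\cR_\alpha$ is invariant under the derivations $E_0,E_1$ of $\cP$ that annihilate the variables of all modes other than $i$ and satisfy
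\[
E_0(\ell c_i)=\ell T_0,\qquad E_1(\ell c_i)=\ell'T_0+\ell T_1 .
\]
\end{lemma}

\begin{proof}
Take a perturbation with generic real exponents, let $\bU$ be its formal solution, and append the term $\xi r^\gamma f$. The coefficient $\bU^1$ of the new parameter $\xi$ solves the linearization of the system at $\bU$, with a source that is entire in $\gamma$.

Let $\gamma=\mu_i-\sigma$. The terms of $\bU^1$ that contain an old parameter have noncritical degree, by genericity. The degree of any other term is an integer combination in which $\mu_i$ has a positive coefficient. By Lemma \ref{le:nonres}, it is critical only if it equals $\mu_i$. Among the terms without old parameters, each equation involves only terms of $\bU^1$ of lower degree. Hence the sources of the critical terms are regular at this $\gamma$, and all of $\bU^1$ has at most a simple pole.

The residue solves the homogeneous linearized system. Its critical part is $TU_i$ for some $T\in\cP[\zeta]$. The unperturbed system has no explicit dependence on $\zeta$, and $f''=0$, so $T=fT_0+f'T_1$.

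Let $E$ be the derivation of $\cP[\zeta]$ that commutes with $D_t,D_3$, sends $c_i$ to $T$, and annihilates $\zeta$ and the other $c_j$. Then $E\bU$ also solves the homogeneous linearized system. Its terms have the same degrees as the corresponding terms of the residue, and its critical part is $TU_i$. By uniqueness in noncritical degrees, the residue of $\bU^1$ equals $E\bU$. Finally, at $\zeta=0$ the derivation $E$ induces $E_0$ if $f=1$ and $E_1$ if $f=\zeta$.
\end{proof}

We now compute the residues that we need.

\begin{lemma}\label{le:res}
In Lemma \ref{le:der} the following hold, with constants $K,K_1\neq0$ and $K_2$ depending on the case.
\begin{itemize}
\item[(a)] If $j\ne i$ is planar and $\sigma=\mu_j$, then $T_0=Kc_j$ and $T_1=0$.
\item[(b)] If $j\neq i$ is planar and $\sigma=\mu_j+2$, then $T_0=(K_1D_t+K_2D_3^2)c_j$ and $T_1=KD_3c_j$.
\item[(c)] If $v$ is $c_{(n,0)}$ or $D_3q$, and $\sigma=\deg v+1$, then $T_1=Kv$.
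\end{itemize}
\end{lemma}

\begin{proof}
By rational independence, the displayed variables are the only visible monomials of the relevant degrees. So the convective term plays no role in their coefficients. Let $u^0$ be the unperturbed formal velocity. Up to a term entire in $\gamma$, which comes from the change of coordinates, the part of $\bU^1$ linear in the variables solves the unsteady Stokes system in the fixed wedge. Its boundary values are $0$ on $\vartheta=0$ and $-fr^\gamma\partial_\vartheta u^0$ on $\vartheta=\alpha$.

Let $V_\beta=\nabla^\perp\Psi_\beta$ and $G_\beta e_3$ be the velocities of the null solutions of $\cL$ of degree $\beta$ that vanish on $\vartheta=0$ and equal $r^{\beta-1}e_r$ and $r^{\beta-1}e_3$, respectively, on $\vartheta=\alpha$. Write $\Psi_\beta=r^\beta\phi(\vartheta)$. Then
\[
(\partial_\vartheta^2+\beta^2)(\partial_\vartheta^2+(\beta-2)^2)\phi=0,\qquad\phi(0)=\phi'(0)=\phi(\alpha)=0,\quad\phi'(\alpha)=-1 .
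\]
If $V_\beta$ were regular at $\beta=\mu_i$, Green's formula with $\phi_i$ would give $\phi_i''(\alpha)=0$, contrary to \eqref{shear}. Hence its residue is a nonzero multiple of $u_i$.

Let $g\in\cP[\zeta]$. The unsteady Stokes velocity with boundary value $gr^{\beta-1}e_3$ is, through degree $\beta+1$,
\begin{equation}\label{axial}
gG_\beta e_3+D_3g\,\frac{V_{\beta+1}-G_\beta x'}{\beta+1}.
\end{equation}
The one with boundary value $gr^{\beta-1}e_r$ is, through degree $\beta+2$,
\begin{equation}\label{radial}
\begin{aligned}
gV_\beta&+D_3g\,\frac{x'\cdot V_\beta-G_{\beta+1}}{\beta-2}\,e_3
+D_tg\,\frac{\nabla^\perp(r^2\Psi_\beta)-V_{\beta+2}}{8\beta}\\
&+D_3^2g\Big(\frac{V_{\beta+2}}{4(\beta+2)}-\frac{r^2V_\beta}{4\beta}-\frac{(x'\cdot V_\beta)x'}{2\beta(\beta-2)}+\frac{G_{\beta+1}x'}{\beta^2-4}\Big).
\end{aligned}
\end{equation}
The boundary values and divergences are checked by Euler's identity. The momentum equations follow from the identities below, where $\omega=\Delta'\Psi_\beta$ and $p_\beta$ is the pressure of $V_\beta$:
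\begin{gather*}
\Delta'(G_\beta x')=2\nabla'G_\beta,\qquad \Delta'(x'\cdot V_\beta)=(\beta-2)p_\beta,\qquad (\Delta')^2(r^2\Psi_\beta)=8\beta\omega,\\
\Delta'\curl'(r^2V_\beta)=(6\beta-4)\omega,\qquad\Delta'\curl'\big((x'\cdot V_\beta)x'\big)=-(\beta-2)^2\omega .
\end{gather*}

The same identities show that the coefficients of $D_3c_j$ and $D_tc_j$ in $u^0$ are $(x'\cdot u_j)e_3/(\mu_j-2)$ and $\nabla^\perp(r^2\psi_j)/(8\mu_j)$. With $\beta=\mu_j+\gamma$, the boundary value due to the mode $j$ is therefore
\[
\phi_j''(\alpha)\,fr^{\beta-1}\Big(c_je_r+\frac{rD_3c_j}{\mu_j-2}e_3+\frac{r^2D_tc_j}{8\mu_j}e_r+r^2D_3^2c_j\,e+\cdots\Big)
\]
for some constant vector $e$. The residue at $\beta=\mu_i$ gives (a). At $\beta+2=\mu_i$ only $V_{\beta+2}$ is singular. Formulas \eqref{axial} and \eqref{radial} then give, up to a common nonzero factor,
\[
K_1=\frac1{8\mu_j}-\frac1{8(\mu_i-2)}\ne0,\qquad K=\frac1{2\mu_i}+\frac1{\mu_i(\mu_j-2)}=\frac{\mu_j}{2\mu_i(\mu_j-2)}\ne0 .
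\]
This proves (b).

In (c), the coefficient of $v$ in $u^0$ is
\[
r^{n\pi/\alpha}\sin(n\pi\vartheta/\alpha)\,e_3\qquad\text{or}\qquad\frac{r^2}4\Big(1-\frac{\cos(2\vartheta-\alpha)}{\cos\alpha}\Big)e_3 .
\]
Both have a nonzero $\vartheta$-derivative at $\vartheta=\alpha$. Now \eqref{axial}, with $g=fv$ and $\beta+1=\mu_i$, shows that $f'v$ has a nonzero coefficient in the residue.
\end{proof}

The next lemma is where the convective term is used.

\begin{lemma}\label{le:pow}
If $i\in J$ is planar of weight at least $3$, then $c_i^k\in\cR_\alpha$ for every $k\ge1$.
\end{lemma}

\begin{proof}
The only monomial of degree $k\mu_i$ is $c_i^k$, so it suffices to show that its velocity coefficient is not zero. Setting all variables other than $c_i$ to zero leaves a steady planar formal flow. Its stream function $\sum_kc_i^k\psi^{(k)}$ satisfies
\[
\Delta^2\psi^{(k)}=\sum_{m+n=k}\nabla^\perp\psi^{(m)}\cdot\nabla\Delta\psi^{(n)}.
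\]
Put $z=x_1+\mathrm ix_2$ and $\lambda=\mu_i-1>1$, and let $\mathbb N$ include $0$. We claim that $\psi^{(k)}$ is a combination of terms $z^a\bar z^b$ with $a,b\in\mathbb N+\mathbb N\lambda$ and $a+b=k\mu_i$. The homogeneous biharmonic functions have this form, with $a$ or $b$ in $\{0,1\}$. Also
\[
\nabla^\perp(z^a\bar z^b)\cdot\nabla\Delta(z^{a'}\bar z^{b'})=-8\mathrm i\,a'b'\big(a(b'-1)-b(a'-1)\big)z^{a+a'-2}\bar z^{b+b'-2}.
\]
The coefficient vanishes if $a+a'$ or $b+b'$ lies in $\{0,1\}$. So the right side is always a multiple of $\Delta^2(z^{a+a'}\bar z^{b+b'})$, and the claim follows by induction.

Let $B_k$ be the coefficient of $z^{k\lambda}\bar z^k$. We have $B_1\ne0$, because $\psi_i$ is real and not harmonic. For $k\ge2$ this monomial is not biharmonic. Since $\lambda$ is irrational, it arises only from monomials of the same type, and
\[
B_k=\frac{\mathrm i(\lambda-1)}{2k^2(k-1)(k\lambda-1)}\sum_{m+n=k}mn^2B_mB_n .
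\]
Hence $B_k$ is a positive multiple of $\mathrm i^{k-1}B_1^k$.
\end{proof}

\begin{proposition}\label{pr:wedge}
If $\alpha$ is nonresonant, then $\cP_W\subset\cR_\alpha$.
\end{proposition}

\begin{proof}
Choose distinct planar modes $i_0,i_1,i_2\in J$ of weight greater than $W$. Let $Y$ be a monomial free of the variables of $i_1$ and $i_2$, and suppose that $Yc_{i_1}\in\cR_\alpha$. We claim that $Yv\in\cR_\alpha$ for each visible variable $v$ of weight at most $W$.

Let $\mathcal M=\{\ell:\ Y\,\ell c_{i_1}\in\cR_\alpha\}$. By Lemmas \ref{le:der} and \ref{le:res}(a), this space is unchanged if $i_1$ is replaced by $i_2$, and it is stable under $\ell\mapsto\ell'$. Thus, for $\ell\in\mathcal M$ and any pair $(T_0,T_1)$ associated with $i=i_1$, the space $\cR_\alpha$ contains
\[
Y\,\ell T_0=E_0(Y\ell c_{i_1})\qquad\text{and}\qquad Y\,\ell T_1=E_1(Y\ell c_{i_1})-E_0(Y\ell'c_{i_1}).
\]
By Lemma \ref{le:res}(b) with $j=i_2$, the space $\mathcal M$ is stable under multiplication by $D_3$ and by $K_1D_t+K_2D_3^2$. As $1\in\mathcal M$, we get $\mathcal M=\C[D_t,D_3]$. Parts (a) and (c) now give the claim.

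To obtain a product $v_1\cdots v_k$, start from $c_{i_0}^k\in\cR_\alpha$. Use (a) to change one factor $c_{i_0}$ into $c_{i_1}$, and use the claim to change it into $v_1$. Repeat with the remaining factors.
\end{proof}

\subsection{Removal of the corner}

On a flat wall all the $\mu_j$ are integers, and the preceding argument breaks down. We regard the opening $\pi+\eta$ as the limit of $\pi+\eta r^\delta$ as $\delta\to0$. For $\delta>0$ the latter is a perturbation of the flat wall.

\begin{proposition}\label{pr:flat}
Let $\alpha=\pi$. For all $W\ge2$ and $N$ there is a perturbation whose responses of weight at most $W$ span $\cP_W$. Its exponents can be chosen real and greater than $N$, with $1,\gamma_1,\dots,\gamma_s$ rationally independent.
\end{proposition}

\begin{proof}
We discard all monomials of weight greater than $W$, so that $\cR_\pi\subset\cP_W$. By the remarks that end Section \ref{s:formal}, it suffices to show that $\dim\cR_\pi\ge m:=\dim\cP_W$.

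\smallskip\noindent\emph{A nonzero determinant.}
By an \emph{evaluation} of a formal solution we mean one velocity component of the coefficient of some $\xi^\bn$, taken at $\zeta=0$ and at one point $(r,\theta)$. Different degrees carry different powers of $r$, so evaluations and responses have the same span.

Fix a nonresonant angle $\pi+\eta_1$. By Proposition \ref{pr:wedge}, there are a perturbation and $m$ evaluations of its formal solution that form a basis of $\cP_W$. We may take $\gamma$ real, with $\bn\cdot\gamma\notin\mathbb Z$ for $\bn\ne0$. We discard all $\xi^\bn$ of higher order than those used. Finitely many terms remain.

Now let $\eta$ vary. The terms are meromorphic in $\eta$ on a disc that contains $0$ and $\eta_1$. After the substitution $c_j\mapsto\eta^Lc_j$ with $L$ large, we have a solution that is holomorphic at $\eta=0$. The determinant of its $m$ evaluations, in the monomial basis of $\cP_W$, is nonzero at $\eta_1$. So it is nonzero modulo $\eta^K$ for some $K$.

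Let $\bU_0$ be the Taylor expansion of this solution modulo $\eta^K$. Its coefficient of $M\zeta^k\xi^\bn\eta^n$ is a polynomial of order at most $n$ in $\log r$. The coefficients of that polynomial have degree
\[
b=\operatorname{weight}(M)-k+\bn\cdot(\gamma+\iota).
\]

\smallskip\noindent\emph{Deformation.}
Put $L_\delta=(r^\delta-1)/\delta$ and $L_0=\log r$, so that $r^\delta=r\partial_rL_\delta=1+\delta L_\delta$. For small $\delta>0$ we construct a solution $\bU_\delta$, modulo $\eta^K$, for the opening
\begin{equation}\label{deformed}
\pi+\eta r^\delta+\sum_l\xi_lr^{\gamma_l}\zeta^{\iota_l}.
\end{equation}
It will have the same form as $\bU_0$, with $L_\delta$ in place of $\log r$. It will tend to $\bU_0$ as $\delta\to0$, and its part of integer degree will be polynomial in $x'$.

We proceed by induction on $n$, and for fixed $n$ in the earlier order of terms. Identify a polynomial of order at most $n$ in $L_\delta$ with its $n+1$ angular profiles. The equation for the next term becomes $\cL_\delta U_\delta=F_\delta$, where
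\[
\cL_\delta:\big((H^2\cap H_0^1)^d\times H^1\big)^{n+1}\to\big((L^2)^d\times H^1\big)^{n+1}
\]
acts on functions on $(0,\pi)$. This operator is triangular, Fredholm and norm continuous in $\delta\ge0$. By induction, $F_\delta\to F_0$.

For $\delta>0$ the equation splits into the degrees $b,b+\delta,\dots,b+n\delta$. For small $\delta$ these are not integers, except for $b$ itself when $\bn=0$. In that degree the source is built from the integer-degree parts of earlier terms, so it is a polynomial and (F1) applies. The equation is therefore solvable, and the integer-degree part of any solution is a polynomial.

The kernel of $\cL_\delta$ does not depend on small $\delta\ge0$. It is zero if $\bn\ne0$. If $\bn=0$ it consists of the polynomial null solutions of degree $b$; for $\delta=0$ this is (F2). Hence $\cL_\delta$ is uniformly bounded below on a fixed closed complement of the kernel. Choose $U_\delta$ with the same kernel component as the term $U_0$ of $\bU_0$. Then $\|U_\delta-U_0\|\le C\|F_\delta-\cL_\delta U_0\|\to0$, which completes the induction.

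Fix $\delta>0$ so small that the determinant of the $m$ evaluations of $\bU_\delta$ is still nonzero modulo $\eta^K$.

\smallskip\noindent\emph{Comparison with the flat wall.}
Let $\tilde c_j\in\cP[\eta]/(\eta^K)$ be the Cauchy data of the integer-degree part of $\bU_\delta$. Each has the same weight as $c_j$. Let $Z$ be the ring homomorphism that fixes $\eta,\xi,\zeta$, commutes with $D_t,D_3$, and sends $c_j$ to $\tilde c_j$.

Let $\bU$ be the formal solution for $\alpha=\pi$ and the opening \eqref{deformed}, in which $\eta$ is regarded as one more parameter $\xi_0$. Then $Z\bU$ and $\bU_\delta$ solve the same system, have the same form, and have the same Cauchy data. By the description of the kernel, they agree term by term.

So the $m$ evaluations of $\bU_\delta$ lie in the $\C[\eta]/(\eta^K)$-module generated by $Z\cR_\pi$. If $\dim\cR_\pi<m$, this module has fewer than $m$ generators and the determinant vanishes. This is a contradiction.
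\end{proof}

\subsection{Expansion of true flows}\label{ss:true}

Fix $X\in\mathcal X$ and $n$. Choose a smooth chart $\Phi_0$ on a small ball that maps $\{x_2=0\}$ into $\Gamma$ and $\{x_2>0\}$ into the fluid, such that $\mathsf F(\zeta)=\nabla\Phi_0(0,0,\zeta)$ is an orthogonal matrix. Fermi coordinates along a unit speed curve in $\Gamma$ have this property.

Given $W$ and $N\ge W+4$, take the perturbation of Proposition \ref{pr:flat}. Let $\varphi$ be a cutoff with small support that equals $1$ near $0$. For small $h\ge0$ define, in cylindrical coordinates,
\[
\Theta_h(r,\theta,\zeta)=\Big(r,\ \theta+\frac{h\theta}\pi\varphi(r^2+\zeta^2)\sum_lr^{\gamma_l}\zeta^{\iota_l},\ \zeta\Big),\qquad\Phi_h=\Phi_0\circ\Theta_h .
\]
Put $X_h=\Phi_h\circ\Phi_0^{-1}\circ X$ inside the chart and $X_h=X$ elsewhere. Since $\gamma_l>N$, we have $\Phi_h\to\Phi_0$ and $X_h\to X$ in $C^N$ as $h\to0$.

For $u\in\K_n(X_h)$ let $U=(\mathsf F^\top u\circ\Phi_h,\ p\circ\Phi_h)$. Applied to $U$, the formulas in (F1) define functions $c_j(\zeta,t)$ for the modes of weight at most $W$. For $P\in\cP_W$, let $P^h(u)$ be the value of $P$ at the derivatives $\partial_t^m\partial_\zeta^kc_j(0,0)$.

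A \emph{linear readout} on $\K_n(X_h)$ is a finite linear combination of the functions $u\mapsto e\cdot u(x,0)$ with $x\in G_n(X_h)$.

\begin{proposition}\label{pr:true}
For small $h>0$ and every $P\in\cP_W$, the function $P^h$ is a uniform limit of linear readouts on $\K_n(X_h)$.
\end{proposition}

\begin{proof}
Write $U=O[b]$ if near the origin, for small $|t|$ and all $a,k,m$,
\[
|\partial_{x'}^a\partial_\zeta^k\partial_t^mu|\le Cr^{b-1-|a|},\qquad|\partial_{x'}^a\partial_\zeta^k\partial_t^mp|\le Cr^{b-2-|a|},
\]
where $(u,p)$ now denotes the components of $U$. We use the same notation for right-hand sides, with the powers that correspond to degree $b$. All constants are uniform over $\K_n(X_h)$.

The coefficients of the transformed system, and all their $\zeta$-derivatives, are of class $C^{N-2}$. Starting from Lemma \ref{le:reg}(iii), differentiation in the tangential variable $\zeta$ and the local Stokes estimates bound every $\partial_\zeta^k\partial_t^mU$ in $C^1\times C^0$. Off the axis $r=0$ the coefficients are smooth, with scale-invariant bounds. The local estimates on balls of radius $r/2$ therefore give $U=O[2]$.

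The transformed system is the one for the opening \eqref{opening} with $\alpha=\pi$ and $\xi_l=h$, plus \emph{curvature terms} due to $\Phi_0$ and $\mathsf F$. Since $\nabla\Phi_0=\mathsf F+O(r)$, each curvature term has an extra factor $O(r)$ or one derivative fewer than a term of the flat system. Write the system as $\cL U=\mathcal N(U)$. For $U,\tilde U=O[2]$ we then have
\begin{equation}\label{gain}
U-\tilde U=O[b]\quad\Longrightarrow\quad\mathcal N(U)-\mathcal N(\tilde U)=O[b+1].
\end{equation}

We use Kondrat'ev's asymptotic theorem \cite{Ko}, \cite[Ch.~6]{KMR1} in the half-plane, with $\zeta,t$ as parameters. In view of (F2) it reads as follows. If $V=O[2]$ has zero velocity on $\{x_2=0\}$ and $\cL V=O[b]$ with $b>2$, then for every $b'<b$ the field $V$ is a null solution polynomial in $x'$ plus a remainder $O[b']$. Both parts are bounded in terms of the data.

We claim that, for every $b$, $U$ is a finite sum of homogeneous terms plus $O[b]$. The degrees are of the form $w+\bn\cdot\gamma$ with integers $w\ge2$, and the terms with $\bn=0$ are polynomials in $x'$. This holds for $b=2$. If it holds for $b$, then by \eqref{gain} the source $\mathcal N(U)$ has an expansion of the same kind up to $O[b+1]$. Solve for its terms one at a time, using (F1) in integer degrees, and subtract the solutions from $U$. Kondrat'ev's theorem then gives the claim for $b+\frac12$.

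The resulting series solves the system formally. So it is determined by the Cauchy data of its polynomial part, through the recursion of Section \ref{s:formal} with the curvature terms added. In weights up to $W$ these data are the $c_j(\zeta,t)$ above, because the other terms have degree greater than $N$.

Expand the coefficients of the curvature terms in powers of $x'$ and $\zeta$. Each use of such a term in the recursion raises the total homogeneity in $(r,\zeta)$ by at least one more than a flat term does. Rational independence separates different $\bn$. Consequently, at $\zeta=t=0$, the velocity term of degree $w+\bn\cdot(\gamma+\iota)$ is
\begin{equation}\label{triangular}
h^{|\bn|}\sum_{\operatorname{weight}(M)=w}u_{M,0,\bn}(r,\theta)\,M\ +\ (\text{visible monomials of weight less than }w).
\end{equation}
The coefficients do not depend on the flow, and there is no constant term.

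Let $\mathcal S$ be the uniform closure of the linear readouts. Fix $\theta\in(0,\pi)$. Each angular profile in the velocity expansion is a uniform limit, as $r\to0$, of the velocity minus the lower terms, divided by a power of $r$. By induction on the degree, all components of \eqref{triangular} belong to $\mathcal S$. Proposition \ref{pr:flat} and induction on $w\le W$ now give $P^h\in\mathcal S$.
\end{proof}

\section{Existence of Universal Shapes}\label{s:exist}

\begin{definition}
An obstacle $X\in\mathcal X$ is \emph{universal} if the following holds for every fluid region $\Omega$, all $\nu,\tau,R>0$ and every nonempty open $\cO\subset\Omega$. Each continuous $F:\K(\Omega,\nu,\tau,R)\to\R$ admits approximations \eqref{readout} for all $\varepsilon>0$.
\end{definition}

We first treat a single observable. Let $Q(u)$ be a nonempty finite product of velocity components at time $0$ and at rational points. Let $\mathcal V(n,Q)$ be the open set of $C^1$ embeddings $X$ for which these points lie in $G_n(X)$. Let $\mathcal U(n,Q,k)$ consist of those $X\in\mathcal V(n,Q)$ for which some linear readout $\Lambda$ satisfies $\max_{\K_n(X)}|Q-\Lambda|<1/k$.

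\begin{lemma}\label{le:dense}
The set $\mathcal U(n,Q,k)$ is open in the $C^1$ topology. Its smooth elements are dense in $\mathcal V(n,Q)\cap\mathcal X$ in the $C^\infty$ topology.
\end{lemma}

\begin{proof}
By Lemma \ref{le:reg}(v), a readout that works for $X$ works for all nearby embeddings. This gives openness.

For density we may start from an analytic $X\in\mathcal V(n,Q)$. With $h=0$ in Section \ref{ss:true}, all visible variables are continuous real functions on $\K_n(X)$. Through the recursion in (F1), they determine the Taylor series of $u$ at $\Phi_0(0)$. By Lemma \ref{le:reg}(ii) and (iv), they separate the points of $\K_n(X)$. Like $Q$, they vanish at $u=0$. The Stone--Weierstrass theorem gives $W$ and $P\in\cP_W$ with
\[
\max_{\K_n(X)}|Q-P^0|<1/k .
\]

Take any $N\ge W+4$ and form $X_h$. We claim that $\max_{\K_n(X_h)}|Q-P^h|<1/k$ for small $h>0$. Otherwise there are $h_m\to0$ and $u_m\in\K_n(X_{h_m})$ that violate the bound. By Lemma \ref{le:reg}(iii) and (v), a subsequence converges to some $u\in\K_n(X)$, and the transformed pairs converge in $C^W$ near the origin, uniformly for small complex $t$. Then $Q(u_m)\to Q(u)$ and $P^{h_m}(u_m)\to P^0(u)$, a contradiction.

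By Proposition \ref{pr:true}, $X_h\in\mathcal U(n,Q,k)$. By openness, all smooth embeddings sufficiently close to $X_h$ in $C^N$ belong to this set too. Since $X_h\to X$ in $C^N$ and $N$ is arbitrary, the lemma follows.
\end{proof}

\begin{theorem}\label{th:main}
Let $d\in\{2,3\}$. The universal obstacles form a residual, hence dense, subset of $\mathcal X$. If $X$ is universal, two Borel probability measures on $\K(\Omega,\nu,\tau,R)$ are equal as soon as their means of $\curl u(\cdot,0)$ agree on a nonempty open set $\cO\subset\Omega$.
\end{theorem}

\begin{proof}
By Lemma \ref{le:dense}, each set $\mathcal X\cap\mathcal V(n,Q)\setminus\mathcal U(n,Q,k)$ is nowhere dense. Let $X\in\mathcal X$ lie outside their countable union. We show that $X$ is universal.

Rescale so that $\nu=1$, and let $\K=\K(\Omega,1,\tau,R)$. Let $\mathfrak m$ be a finite signed measure on $\K$ with
\[
\mathfrak m(\K)=0,\qquad\int\curl u(x,0)\,d\mathfrak m(u)=0\quad\text{for }x\in\cO .
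\]
By the Hahn--Banach and Riesz theorems, it suffices to show that $\mathfrak m=0$.

The field $\bar u=\int u(\cdot,0)\,d\mathfrak m$ is real analytic in $\Omega$ by Lemma \ref{le:reg}(i). So $\curl\bar u=0$ throughout $\Omega$, and $\bar u=0$ by \eqref{harm}. Thus $\mathfrak m$ annihilates every linear readout.

For large $n$, restriction maps $\K$ into $\K_n(X)$. By the choice of $X$, the measure $\mathfrak m$ annihilates every product $Q$ with points in $G_n(X)$. Together with $1$, these products span an algebra that separates the points of $\K$, by Lemma \ref{le:reg}(ii). The Stone--Weierstrass theorem gives $\mathfrak m=0$.

The last assertion follows by integrating \eqref{readout} against the two measures.
\end{proof}

\begin{remark}
(i) Universality is invariant under dilations. So every smooth obstacle is a $C^\infty$ limit of universal obstacles of the same volume, and the volume constraint of \cite{SN} is no obstruction.

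(ii) Some obstacles are not universal. Around the unit disc, $u=(r-1/r)e_\vartheta$ and $-u$ are both steady solutions. The measures $\frac12(\delta_u+\delta_{-u})$ and $\delta_0$ have the same mean.

(iii) The symmetry $u\mapsto-u$ also shows that the theorem fails for the Stokes equations, for every obstacle.
\end{remark}

\section{Consequences for Channel Flow}\label{s:chan}

\subsection{Weak formulation}

Let the channel be a bounded Lipschitz domain $\Sigma\supset B_X$, and put $\Omega=\Sigma\setminus B_X$. We impose the do-nothing condition on a possibly empty part $\Gamma_{\rm out}$ of $\partial\Sigma$. Let $V$ be the space of divergence-free $H^1$ fields that vanish on $\partial\Omega\setminus\Gamma_{\rm out}$. The inflow profile is a divergence-free field $g\in H^1(\Omega)^d\setminus V$ that vanishes on $\Gamma$.

Let $a(t)$ be a continuous, piecewise affine amplitude. A \emph{solution bounded by $R$} is an $L^2$-continuous $u$ with $\|u(t)\|_{H^1}\le R$, $u(t)-a(t)g\in V$ and
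\begin{equation}\label{weak}
\frac d{dt}(u,\phi)+\nu(\nabla u,\nabla\phi)+((u\cdot\nabla)u,\phi)=0\qquad\text{for all }\phi\in V.
\end{equation}
The next lemma is standard; compare \cite[Ch.~3]{He}.

\begin{lemma}\label{le:time}
Let $u$ be a solution on $[-T,0]$ bounded by $R$, with $a$ affine there. Then $u$ is analytic in time on $(-T,0]$. Its continuation near $0$ lies in $\K(\Omega,\nu,\tau,R')$, where $\tau,R'$ depend only on $\Omega,\Gamma_{\rm out},g,\nu,T,R$.
\end{lemma}

\begin{proof}
Since $g\notin V$, both $a$ and $a'$ are bounded in terms of the data. After subtracting an element of $V$ from $g$, we may assume $(\nabla g,\nabla\phi)=0$ for all $\phi\in V$. Let $\mathsf A$ be the positive self-adjoint operator of the form $\nu(\nabla\cdot,\nabla\cdot)$ on $V$. Then $v=u-ag$ solves $v'+\mathsf Av=f$, where $f=-a'g-(u\cdot\nabla)u\in L^{3/2}$.

By interpolation, $D(\mathsf A^{1/4})\subset H^{1/2}\subset L^3$. Hence
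\[
\|e^{-t\mathsf A}f\|_V\le C|t|^{-3/4}e^{-c|t|}\|f\|_{L^{3/2}}\qquad\text{for }|\arg t|\le\pi/4 .
\]
Extend $a$ affinely to complex times, and let $t_0\in[-T,0)$. Duhamel's formula defines a contraction on a ball of bounded holomorphic $V$-valued functions in the sector $\{|\arg(t-t_0)|<\pi/4,\ |t-t_0|<\tau_0\}$. Here $\tau_0$ depends only on the data. By uniqueness of bounded mild solutions, the fixed point extends $v$. The choice $t_0=-\min(T,\tau_0/2)$ gives the uniform statement at $0$.
\end{proof}

Since $\Omega$ is Lipschitz, the topology of $\K$ is now the $L^2(\Omega)$ topology of the states.

\subsection{Steady inflow}

Let $a\equiv1$. Denote by $\mathcal A_R$ the set of states $u(0)$ of solutions on $(-\infty,0]$ bounded by $R$. It contains every steady state, periodic orbit and invariant set that is bounded by $R$ in $H^1$. In particular, for large $R$ it contains the global attractor whenever there is one that is bounded in $H^1$.

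\begin{theorem}\label{th:stat}
Let $X$ be universal, let $\nu,R>0$, and let $\cO\subset\Omega$ be open and nonempty.
\begin{itemize}
\item[(i)] Two Borel probability measures on $\mathcal A_R$ with the same mean vorticity in $\cO$ are equal.
\item[(ii)] Let $u$ be a solution on $[0,\infty)$ that is bounded in $H^1$. Suppose that
\[
\bar\omega(x)=\lim_{S\to\infty}\frac1S\int_1^S\curl u(x,t)\,dt
\]
exists for all $x\in\cO$. Then the time average of $F(u(t))$ converges for every continuous $F:L^2(\Omega)^d\to\R$. Two such solutions with the same $\bar\omega$ in $\cO$ have the same time averages for every $F$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{le:time}, $\mathcal A_R$ lies in a single set $\K$, so (i) follows from Theorem \ref{th:main}. In (ii), the states with $t\ge1$ of one or two bounded solutions also lie in a single compact $\K$. Every weak limit point of their empirical measures has mean vorticity $\bar\omega$ in $\cO$. By Theorem \ref{th:main}, there is only one such measure.
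\end{proof}

\subsection{The obstacle as a reservoir computer}

Fix a compact interval $I$ and a time step $T>0$. An input is a sequence $\mathbf a=(a_0,a_{-1},\dots)\in I^{\mathbb N}$. It drives the flow through the piecewise affine amplitude with $a(-kT)=a_{-k}$. A \emph{fading memory filter} is a function $F:I^{\mathbb N}\to\R$ that is continuous in the product topology \cite{BC,GO}.

\begin{theorem}\label{th:rc}
Let $X$ be universal, let $\nu,R>0$, and let $\cO\subset\Omega$ be open and nonempty. For every fading memory filter $F$ and every $\varepsilon>0$ there are points $x_i\in\cO$ and weights $w_i$ such that
\[
\Big|F(\mathbf a)-w_0-\sum_{i=1}^mw_i\cdot\curl u(x_i,0)\Big|<\varepsilon
\]
for every input $\mathbf a$ and every corresponding solution $u$ on $(-\infty,0]$ bounded by $R$.
\end{theorem}

\begin{proof}
Let $\mathcal Z$ be the set of these pairs $(\mathbf a,u)$. By \eqref{weak}, the functions $u-ag$ are bounded in $V$ and their time derivatives are bounded in $V'$. Hence $\mathcal Z$ is compact in $I^{\mathbb N}\times C_{\rm loc}((-\infty,0];L^2)$.

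The map $(\mathbf a,u)\mapsto u(0)$ is injective on $\mathcal Z$. Indeed, by Lemmas \ref{le:time} and \ref{le:reg}(ii), the state $u(0)$ determines $u$ on $[-T,0]$. Repeating the argument determines $u$ on $(-\infty,0]$. Since $g\notin V$, this determines $\mathbf a$.

So $F(\mathbf a)$ is a continuous function of $u(0)$ on a compact subset of some $\K$. Extend it to $\K$ by Tietze's theorem and apply \eqref{readout}.
\end{proof}

\begin{remark}
(i) We have not assumed the echo state property, that is, uniqueness of the bounded solution for a given input. If there are several, the same readout works for all of them.

(ii) The $H^1$ bound is a hypothesis. If $I$ lies in a small neighborhood of $0$, the semigroup estimate in Lemma \ref{le:time} gives a contraction on $(-\infty,0]$, so every input has a solution with a common bound. For large inflows we make no existence claim.
\end{remark}

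\section{Conclusion}

For a generic smooth obstacle in two or three dimensions, affine readouts of the vorticity in any window approximate all continuous observables of uniformly time-analytic, $H^1$-bounded flows. Within this class, the mean flow determines the Reynolds stresses and all higher moments. For bounded channel flows driven by interpolated sequences, a single passive shape can approximate every fading memory filter.

The proof is qualitative. It names no particular universal obstacle, and it gives no bound on the weights or on the effect of measurement noise. It therefore does not decide the conjecture of \cite{SN} that vortex-maximizing shapes have a better memory capacity, which is measured with a fixed set of probes. It does suggest a cost for future shape optimization, namely the size of the readout needed for a given task. Whether Theorems \ref{th:stat} and \ref{th:rc} hold for the circular cylinder in a channel also remains open.

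\end{document}
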